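# Cryptographic Hardness of Learning Mixtures of Two or Three Logistic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, under the learning with errors (LWE) assumption, a mixture of two logistic regressions cannot be learned in polynomial time when the input distribution is arbitrary. The same holds for the polyhedral model PLUME with three experts, and for a sigmoid network with three nodes. The labels follow the model exactly, the weights are polynomially bounded, and the learner may output any classifier. We also prove an unconditional superpolynomial lower bound for statistical query algorithms, which holds at a fixed accuracy.

## 1 Introduction

A single logistic expert has a concave log likelihood and can be learned in polynomial time under any input distribution. In a mixture of experts (Jacobs et al., 1991), the learner is not told which expert produced a label, and concavity is lost. Shah, Sastry and Manwani (2019) use such a mixture, called PLUME, to learn polyhedral classifiers. They fit it by EM, bound its generalization error, and use two or three experts on each of their datasets. This leaves a basic computational question. If the data really come from a model with two or three experts, can any polynomial time algorithm predict as well as that model?

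The classical hardness results do not answer this question. Fitting two halfspaces is NP-hard (Megiddo, 1988; Blum & Rivest, 1988), even with a function of any fixed number of halfspaces (Khot & Saket, 2011). Two halfspaces also defeat methods based on a fixed feature map (Sherstov, 2013; Bun & Juvekar, 2026). All these results restrict the form of the output.

The lower bounds for unrestricted learners need the number $K$ of halfspaces to grow with the dimension $d$. Klivans and Sherstov (2009) need $K=d^{\Omega(1)}$ and Tiegel (2024) needs $K=\omega(\log\log d)$, both under lattice assumptions. Daniely and Vardi (2021) need $K=\omega(1)$ and assume local pseudorandom generators. Tiegel also proves a statistical query bound of $d^{\Omega(K)}$. For fixed $K$, none of these is superpolynomial.

A single unit is known to be hard when an adversary controls the label noise (Shalev-Shwartz et al., 2011; Daniely, 2016; Diakonikolas et al., 2022), or when its activation is periodic (Song et al., 2021). A correctly specified logistic mixture has neither feature.

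On the algorithmic side, there are guarantees for mixtures of experts under Gaussian assumptions on the inputs (Makkuva et al., 2019; Candocia et al., 2026). A fixed number of halfspaces with noiseless labels can be learned in quasi-polynomial time with a margin (Klivans & Servedio, 2008), and in subexponential time without one (Alman et al., 2026; Lu, 2026).

We show that the answer to the question is no. To our knowledge, no superpolynomial lower bound for unrestricted learners was known for a correctly specified mixture of any fixed number of logistic experts. Our contributions are as follows.

1. Under LWE with polynomial modulus, no polynomial time algorithm learns a mixture of two logistic regressions. Hence two is the smallest number of experts for which mixtures of logistic experts are hard.
2. The same holds for PLUME with any fixed $K\ge3$ and any fixed gate parameter, and for a three-node sigmoid network. Under subexponential LWE, all three models need time $2^{d^{\Omega(1)}}$ when the weights have polynomially many bits.
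3. Without any assumption, all three models need superpolynomially many statistical queries, or superpolynomial precision, to reach a fixed accuracy.

The main difficulty is to make encrypted labels obey the model exactly. We encrypt a point $z$ of the plane modulo a lattice with a random period $\lambda$. A linear function of the ciphertext, given by the key, then equals $z+\lambda j$, where $j$ is the wraparound. If $j=0$, the experts see $z$ and give the correct posterior. If $j\ne0$, they saturate and give a constant. In that case the example must reveal nothing about its label, even to someone who knows the key. We arrange that $z$ has the same low order moments in both classes, so that the random shift $\lambda j$ erases the label.

Several ingredients come from earlier work. Lemma 3 is a variant of the fact that an intersection of two halfspaces has unbounded threshold degree (Minsky & Papert, 1969; Sherstov, 2013). Lifting LWE samples to Gaussian vectors follows Gupte et al. (2022). Discrete Gaussians with varying periods appear in the lower bounds for Massart noise of Diakonikolas and Kane (2022) and Diakonikolas et al. (2022), which are the closest earlier results. There the noise rate at each point is free, whereas here the model prescribes it.

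Section 2 defines the models and the learning problem. Section 3 builds the distribution of $z$, and Section 4 gives the algorithm that generates examples. Sections 5 and 6 prove the lower bounds, and Section 7 concludes.

## 2 Classification with Logistic Experts

### 2.1 Models

Let $\tilde{\mathbf x}=[\mathbf x^T\ 1]^T$, $u_k=\tilde{\mathbf w}_k^T\tilde{\mathbf x}$ and $\sigma(u)=(1+e^{-u})^{-1}$. A mixture of $K$ logistic experts has posterior
$$P(y=1\mid\mathbf x)=\sum_{k=1}^K g_k(\mathbf x)\,\sigma(u_k),$$
where the gate $g$ is a softmax of affine functions. PLUME ties the gate to the experts by taking $g_k\propto e^{-\gamma u_k}$.

Our hard instances have the form $P(y=1\mid\mathbf x)=F(u_1,u_2)$ for a known function $F$, which we call the link. Fix a rational $\gamma>0$ and an integer $K\ge3$, and define
$$F_{\rm mix}=\tfrac13\sigma(u_1)+\tfrac23\sigma(-u_2),$$
$$F_{\rm PLUME}=\frac{e^{-\gamma u_1}\sigma(u_1)+e^{-\gamma u_2}\sigma(u_2)+(K-2)/2}{e^{-\gamma u_1}+e^{-\gamma u_2}+K-2},$$
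$$F_{\rm net}=\sigma\big(\gamma[\sigma(u_1)+2\sigma(-u_2)-1]\big).$$
The first is a mixture of two experts with a constant gate. The second is PLUME with $\tilde{\mathbf w}_3=\dots=\tilde{\mathbf w}_K=0$. The third is a network with two hidden nodes and one output node.

### 2.2 The Learning Problem

Let $\mathcal P_F(d,W)$ be the set of distributions on $\mathbb R^d\times\{+1,-1\}$ such that $\|\mathbf x\|\le1$ and $P(y=1\mid \mathbf x)=F(u_1,u_2)$ for some weights with $\|\tilde{\mathbf w}_k\|\le W$. The marginal of $\mathbf x$ is otherwise arbitrary. The Bayes risk is
$$\mathcal R^*=\mathbb E\min(F,1-F)=\mathbb EF-\mathbb E(2F-1)_+ .\tag{1}$$

An algorithm *learns $\mathcal P_F(d,W)$ to accuracy $\epsilon$* if, given independent examples from any member, it outputs with probability at least $2/3$ a circuit $f$ with $P(f(\mathbf x)\ne y)\le\mathcal R^*+\epsilon$. It runs in *polynomial time* if its time is polynomial in $d$, $W$, $1/\epsilon$ and the bit length of the examples.

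This goal is weaker than estimating the posterior. By Pinsker's inequality, any predictor whose expected log likelihood is within $\epsilon^2/2$ of the optimum gives such a classifier. Our bounds therefore apply to likelihood maximization, however many experts are fitted.

## 3 A Moment Matching Model for the Labels

We use two geometric properties of the link.

**Definition 1.** A link $F:\mathbb R^2\to[0,1]$ is *admissible* if it is Lipschitz, can be evaluated to any number of bits in polynomial time, and satisfies the following for some $p_0\in(0,1/2]$.

- **Plateau.** $|F(u_1,u_2)-p_0|\le c_1e^{-c_2\min(u_1,u_2)}$ for all $u_1,u_2\ge0$, where $c_1,c_2>0$ are constants.
- **Corner.** There are rationals $\beta_1,\beta_2$ for which the four limits $F_k^\pm=\lim_{\alpha\to\pm\infty}F(\alpha,\beta_k)$ exist. Each limit is either *low* (less than $p_0$) or *high* (greater than $1/2$). The limits $F_1^+,F_1^-$ have different types, and $F_2^+,F_2^-$ have the same type.

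**Lemma 2.** *The links $F_{\rm mix}$, $F_{\rm PLUME}$ and $F_{\rm net}$ are admissible.*

*Proof.* All three have bounded gradients and are efficiently computable. The plateau bound is immediate from the formulas, and the limits have the following types.

| Link | $p_0$ | $\beta_1$ | $F_1^+,\ F_1^-$ | $\beta_2$ | $F_2^+,\ F_2^-$ |
|---|---|---|---|---|---|
| $F_{\rm mix}$ | $1/3$ | $1/2$ | high, low | $-2$ | high, high |
| $F_{\rm PLUME}$ | $1/2$ | $1$ | high, low | $-1$ | low, low |
| $F_{\rm net}$ | $1/2$ | $1$ | high, low | $-1$ | high, high |

In the first row, the four limits are approximately $0.585$, $0.252$, $0.921$ and $0.587$. ∎

From now on $F$ is a fixed admissible link, and implied constants may depend on it. Since $F$ is Lipschitz, we can fix a rational $\kappa\in(0,1/4)$ and $\alpha_0>0$ such that, whenever $\pm\alpha\ge\alpha_0$ and $|\beta-\beta_k|\le2\kappa$,
$$F(\alpha,\beta)\le p_0-\kappa\ \text{ if $F_k^\pm$ is low},\qquad F(\alpha,\beta)\ge\tfrac12+\kappa\ \text{ if $F_k^\pm$ is high}.\tag{2}$$

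We identify $\mathbb R^2$ with $\mathbb C$. A *$t$-polynomial* is a real polynomial of degree less than $t$ in each of the two real coordinates. The next lemma gives labels that are predictable, yet uncorrelated with every $t$-polynomial.

**Lemma 3.** *For every $t\ge2$ there is a set $S\subset\mathbb R^2$ of $4t^2$ points, each of norm $2^{O(t^2)}$, with the following property. For each $\omega\in S$, let $p_\omega$ be the value of $F$ at any point within $\kappa$ of $\omega$ in each coordinate. Then there is a probability distribution $\nu$ on $S$ such that*

*(a) $\sum_\omega\nu(\omega)(p_\omega-p_0)P(\omega)=0$ for every $t$-polynomial $P$;*

*(b) $\sum_\omega\nu(\omega)(2p_\omega-1)_+\ge\kappa^2$.*

*Given the values $p_\omega$, the distribution $\nu$ can be computed in time polynomial in $t$ and the number of bits required.*

*Proof.* Let $B_k=\{\beta_k+\kappa m/t:0\le m<t\}$. These two sets are disjoint by (2). For a univariate polynomial $c$ of degree less than $t$, put $\|c\|=\max_{B_1\cup B_2}|c|$. Let $D=|\beta_1-\beta_2|+\kappa$. On $B_1\cup B_2$, the absolute values of the Lagrange basis polynomials of $B_k$ sum to at most
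$$\sum_{m<t}\frac{(Dt/\kappa)^{t-1}}{m!\,(t-1-m)!}\le\Lambda:=(2eD/\kappa)^t .$$
Hence
$$\max_{B_k}|c|\ge\|c\|/\Lambda\qquad(k=1,2).\tag{3}$$

Put $R=\lceil2\Lambda+\alpha_0+2\rceil$ and
$$S=\{\pm R^{2l+1}:0\le l<t\}\times(B_1\cup B_2).$$
For $\omega=(\pm R^{2l+1},\beta)$ with $\beta\in B_k$, let $\tau(\omega)=1$ if $F_k^\pm$ is high, and $\tau(\omega)=-1$ otherwise.

We claim that no $t$-polynomial satisfies $\tau P>0$ on all of $S$. Suppose that $P=\sum_{m<t}c_m(\beta)(\alpha/R)^m$ does. Let $l$ be an index $m$ that maximizes $\|c_m\|R^{m^2}$. At $\alpha=\pm R^{2l+1}$, the $m$th term has absolute value at most
$$\|c_m\|R^{2lm}\le\|c_l\|R^{2l^2}R^{-(m-l)^2}.$$
The terms with $m\ne l$ therefore total at most $\frac2{R-1}\|c_l\|R^{2l^2}$, which is less than $\|c_l\|R^{2l^2}/\Lambda$.

By (3), each of $B_1$ and $B_2$ contains a point $\beta$ at which the $l$th term determines the sign of $P(\pm R^{2l+1},\beta)$. Changing the sign of $\alpha$ then changes the sign of $P$ at both points if $l$ is odd, and at neither if $l$ is even. But $\tau$ changes sign on $B_1$ and does not on $B_2$. This proves the claim.

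By Gordan's theorem, there is a probability vector $\mu$ on $S$ with $\sum_\omega\mu(\omega)\tau(\omega)P(\omega)=0$ for all $t$-polynomials $P$. It solves a linear program of size polynomial in $t$. By (2), $\tau(\omega)(p_\omega-p_0)\ge\kappa$. Taking $\nu(\omega)\propto\mu(\omega)/|p_\omega-p_0|$ gives (a).

Under $\nu$, the variable $p_\omega-p_0$ has mean zero and absolute value in $[\kappa,1]$. It is therefore positive with probability at least $\kappa/2$. When it is positive, $2p_\omega-1\ge2\kappa$. This gives (b). ∎

## 4 Algorithm for Generating Examples from LWE

An instance of $\mathrm{LWE}(n,\Delta)$ has a modulus $q\ge1/\Delta$ and an error distribution on the integers in $[-\Delta q,\Delta q]$. We receive independent samples $(\mathbf a,b)\in\mathbb Z_q^n\times\mathbb Z_q$ with $\mathbf a$ uniform. The task is to distinguish two cases.

- In the *planted* case, $b=\mathbf a^T\mathbf s+e$. The secret $\mathbf s$ is drawn once, uniformly from $\{0,1\}^n$, and $e$ is a fresh error.
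- In the *null* case, $b$ is uniform and independent of $\mathbf a$.

**Parameters.** Let $C$ be a sufficiently large integer depending on $F$. Take
$$n\ge C,\qquad t\ge12,\qquad A\ge\max(n,2^{Ct^2}),\quad A\text{ a power of two}.\tag{4}$$
Put
$$\ell=t\log_2A,\qquad\theta=A^{-t}=2^{-\ell},\qquad\zeta=A^{-t/2},\qquad \epsilon=\frac{\kappa^2}{40\,n\ell}.$$
Then $\ell^2\le A$ and $A^4\theta\le\zeta$.

**Messages.** For $v\in\mathbb C$, define
$$p(v)=F\big(A\operatorname{Re}v+8A|v|^2,\ A\operatorname{Im}v+8A|v|^2\big).\tag{5}$$
The messages are the points $z=\omega/A$ with $\omega\in S$. By (4), they satisfy $8A|z|^2\le\kappa$ and $33|z|\le A^{-1/2}$. So Lemma 3 applies with $p_\omega=p(\omega/A)$, and we regard $\nu$ as a distribution on messages.

**Random period.** Let $h$ be the density of a sum of $t$ independent uniform points of the square $[\frac1{4t},\frac1{2t}]^2$. On its support, $\frac18\le|\lambda|^2\le\frac12$. We draw the period $\lambda$ from the density $c_hh(\lambda)/|\lambda|^2$, where $c_h\le1/2$ is the normalizing constant. This can be done by rejection sampling.

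**Lifting.** Let $\mathbb G=\mathbb Z+\mathrm i\mathbb Z$, and let $\rho(x)=\ell^{-1}e^{-\pi|x|^2/\ell}$, a probability density on $\mathbb C$. For $a\in\mathbb C/\mathbb G$, the procedure $\mathrm{Lift}_\lambda(a)$ outputs $\lambda(a+m)$, where $m\in\mathbb G$ is chosen with probability
$$\frac{|\lambda|^2\rho(\lambda(a+m))}{Z_\lambda(a)},\qquad Z_\lambda(a)=\sum_{m\in\mathbb G}|\lambda|^2\rho(\lambda(a+m)).$$
Poisson summation gives
$$|Z_\lambda(a)-1|\le\sum_{m\in\mathbb G\setminus\{0\}}e^{-\pi\ell|m|^2/|\lambda|^2}\le\theta .\tag{6}$$
If $a$ is uniform, the output has density $\rho(x)/Z_\lambda(x/\lambda)$. Its modulus then exceeds $\ell$ with probability at most $2e^{-\pi\ell}\le\theta$.

**Features.** For $X\in\mathbb C^{n+1}$, let $\Phi(X)$ list all the numbers $\operatorname{Re}X_r$, $\operatorname{Im}X_r$ and $\operatorname{Re}(X_r\overline{X_{r'}})$, for $0\le r,r'\le n$. Its dimension is $d=(n+1)(n+3)$.

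> **Algorithm 1: Generating one example**
>
> **Input:** two samples $(\mathbf a',b')$ and $(\mathbf a'',b'')$ of $\mathrm{LWE}(n,\theta^2)$.
>
> 1. Draw $z\sim\nu$. Set $y=1$ with probability $p(z)$, and $y=-1$ otherwise.
> 2. Draw a fresh period $\lambda$.
> 3. For $1\le r\le n$, set $a_r=(a'_r+\mathrm ia''_r)/q$. Set $a_0=(b'+\mathrm ib'')/q+[z/\lambda]$, where $[\cdot]$ rounds to the nearest point of $q^{-1}\mathbb G$.
> 4. Independently set $X_r=\mathrm{Lift}_\lambda(a_r)$ for $0\le r\le n$.
> 5. Clip each real coordinate of $X$ to $[-\ell,\ell]$. Round it by $x\mapsto\theta\lfloor x/\theta+U\rfloor$, with a fresh uniform $U\in[0,1)$. Call the result $\hat X$.
>
> **Output:** $\mathbf x=A^{-3}\Phi(\hat X)$ and $y$.

In the implementation, $\lambda$ is drawn to accuracy $\theta^2$, Lift ignores outputs of modulus above $2\ell$, and each finite distribution is sampled to within total variation $\theta$. The time per example is $\mathrm{poly}(n,\ell,\log q)$. Each coordinate of $\mathbf x$ has $O(\ell)$ bits.

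## 5 Cryptographic Lower Bounds

We say that an algorithm *solves* an LWE problem if its acceptance probabilities in the two cases differ by at least $1/2$.

**Assumption 4.**

*(a) (Polynomial LWE.) For every constant $c$, there is a family of $\mathrm{LWE}(n,n^{-c})$ problems with $q=n^{O(1)}$ that no randomized polynomial time algorithm solves.*

*(b) (Subexponential LWE.) For some $\delta\in(0,1)$, there is a family of $\mathrm{LWE}(n,2^{-n^\delta})$ problems with $q\le2^n$ that no randomized algorithm solves in time $2^{n^\delta}$.*

These are the usual LWE assumptions in binary secret form, with the Gaussian errors truncated. By Regev (2009) and Brakerski et al. (2013), part (a) holds unless a quantum polynomial time algorithm approximates the length of the shortest vector in every lattice within a polynomial factor. Part (b) is used only in Corollary 9(b).

Fix a secret $\mathbf s\ne0$. We first study an *ideal process*. This is Algorithm 1 in exact arithmetic, with step 3 replaced by
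$$a_1,\dots,a_n\ \text{independent and uniform on }\mathbb C/\mathbb G,\qquad a_0=\sum_{r=1}^ns_ra_r+z/\lambda .$$
Given $z$ and $\lambda$, each $a_r$ is uniform, including $a_0$. Define $v(X)=X_0-\sum_{r\ge1}s_rX_r$. In the ide	al process,
$$v(X)=z+\lambda j\quad\text{for some }j\in\mathbb G .$$

The first lemma is the main step. It shows that the labels of the ideal process obey the model.

**Lemma 5.** *In the ideal process, let $y'$ be a new label with $P(y'=1\mid X)=p(v(X))$. Then $(X,y)$ and $(X,y')$ are within total variation $O(\zeta)$.*

*Proof.* It suffices to show that
$$\big|\mathbb E\big[\varphi(X)\big(\mathbb I_{\{y=1\}}-p(v(X))\big)\big]\big|=O(\zeta)$$
for every smooth, compactly supported $\varphi$ with $|\varphi|\le1$.

Given $z$, the label is independent of $(X,j)$. When $j=0$, we have $v(X)=z$. So the event $j=0$ contributes nothing.

When $j\ne0$, we have $|v(X)|\ge|\lambda|-|z|\ge1/4$. Both arguments of $F$ in (5) are then at least $A/4$, and the plateau property gives $|p(v(X))-p_0|=O(\zeta)$. It remains to bound
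$$\sum_z\psi(z)\,\mathbb E\big[\varphi(X)\mathbb I_{\{j\ne0\}}\mid z\big],\qquad\text{where }\psi(z)=\nu(z)(p(z)-p_0).\tag{7}$$
We have $\sum_z|\psi(z)|\le1$. By Lemma 3(a), $\psi$ annihilates every polynomial of total degree less than $t$.

Given $z$ and $\lambda$, the joint density of $(X_1,\dots,X_n,j)$ is
$$\frac{|\lambda|^2\prod_{r=0}^n\rho(X_r)}{\prod_{r=0}^nZ_\lambda(X_r/\lambda)},\qquad\text{with }X_0=\sum_{r\ge1}s_rX_r+z+\lambda j.\tag{8}$$
By (6), dropping the denominator changes (7) by $O(n\theta)=O(\zeta)$. For $w\in\mathbb C$, define
$$\chi(w)=\int\varphi(X)\prod_{r=0}^n\rho(X_r)\,dX_1\cdots dX_n,\qquad\text{with }X_0=\sum_{r\ge1}s_rX_r+w .$$
The function $\chi$ is smooth, satisfies $|\chi|\le1$, and does not depend on $z$, $\lambda$ or $j$. The factor $|\lambda|^2$ in (8) cancels the one in the density of $\lambda$. Up to $O(\zeta)$, the expression (7) therefore equals
$$c_h\sum_{j\ne0}\sum_z\psi(z)\,\chi_j(z/j),\qquad\text{where }\chi_j(\xi)=\int h(\lambda)\,\chi\big(j(\lambda+\xi)\big)\,d\lambda .$$

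Averaging a function bounded by $M$ over translates in a square of side $1/(4t)$ gives a function whose partial derivatives are at most $8tM$. Its derivative along $\xi$ is then at most $12t|\xi|M$. The function $\chi_j$ results from $t$ such averagings, and averaging commutes with differentiation. Hence its $t$th derivative along $\xi$ is at most $(12t|\xi|)^t$ everywhere.

By Taylor's theorem, $\chi_j(\xi)$ differs from a polynomial of degree less than $t$ by at most
$$\frac{(12t|\xi|)^t}{t!}\le(33|\xi|)^t .$$
The map $z\mapsto z/j$ is linear, so $\psi$ annihilates the polynomial part. Since $33|z|\le A^{-1/2}$, the remainders total at most
$$c_h\,A^{-t/2}\sum_{j\in\mathbb G\setminus\{0\}}|j|^{-t}=O(\zeta).\qquad∎$$

Let $\mathcal D_{\mathbf s}$ be the distribution obtained by taking $\mathbf x$ from the ideal process and drawing a new label, equal to $1$ with probability $p(v(\hat X))$.

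**Lemma 6.** *The distribution $\mathcal D_{\mathbf s}$ belongs to $\mathcal P_F(d,A^6)$ and has Bayes risk at most $p_0-3\epsilon$. It is within total variation $O(\zeta)$ of the output of the ideal process.*

*Proof.* We have $\|\Phi(\hat X)\|\le1+\|\hat X\|^2\le1+2(n+1)\ell^2\le A^3$, so $\|\mathbf x\|\le1$. The quantities $\operatorname{Re}v$, $\operatorname{Im}v$ and $|v|^2$ are linear in $\Phi$, with coefficients in $\{0,\pm1\}$. Thus the two arguments of $F$ in (5) are linear in $\mathbf x$, with weight vectors of norm at most $9(n+1)A^4\le A^6$.

Clipping changes $X$ with probability $O(n\theta)$. If it does not, then $|v(X)-v(\hat X)|=O(n\theta)$, and both values are $O(n\ell)$. Since $F$ is Lipschitz,
$$\mathbb E\,|p(v(X))-p(v(\hat X))|=O(An^2\ell\theta)=O(\zeta).\tag{9}$$
Together with Lemma 5, this gives the total variation bound.

For the Bayes risk, integrate (8) at $j=0$. With $m=1+\sum_rs_r\le n+1$, we get
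$$P(j=0\mid z,\lambda)\ge(1+\theta)^{-(n+1)}\,\frac{|\lambda|^2}{m\ell}\,e^{-\pi|z|^2/(m\ell)}\ge\frac1{10\,n\ell}.$$
By Lemma 3(b),
$$\mathbb E\big(2p(v(X))-1\big)_+\ge\frac{\kappa^2}{10\,n\ell}=4\epsilon .$$
Lemma 3(a) with the constant polynomial gives $P(y=1)=p_0$ in the ideal process. Now (1), (9) and Lemma 5 give $\mathcal R^*\le p_0-4\epsilon+O(\zeta)\le p_0-3\epsilon$. ∎

We next compare Algorithm 1 with the ideal process.

**Lemma 7.** *In the planted case with secret $\mathbf s\ne0$, the output of Algorithm 1 is within total variation $O(\zeta)$ of $\mathcal D_{\mathbf s}$. In the null case, $y$ is independent of $\mathbf x$, and $P(y=1)=p_0+O(\theta)$.*

*Proof.* In the planted case we couple the algorithm with the ideal process, whose variables we mark with a star. Except with probability $O(\theta)$, the two use the same $(z,y)$ and have periods within $\theta^2$ of each other.

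For $r\ge1$, let $a_r^*$ be $a_r$ plus an independent uniform point of $[0,1/q)^2$. These variables are independent and uniform on $\mathbb C/\mathbb G$. We have $1/q\le\theta^2$, and each LWE error satisfies $|e|/q\le\theta^2$. So we can choose representatives with $|a_r-a_r^*|=O(n\theta^2)$ for all $r$, including $r=0$.

Consider an $m\in\mathbb G$ whose ideal output $X_r^*$ has modulus at most $\ell$. The actual output for the same $m$ is within $O(A\theta^2)$ of $X_r^*$. By (6) and the formula for $\rho$, the exact probabilities that the two lifts give to this $m$ have ratio $1+O(\theta)$. Also $P(|X_r^*|>\ell)\le\theta$. Hence, except with probability $O(n\theta)$, all $n+1$ pairs of lifts choose the same $m$.

Now use the same variables $U$ in step 5. Two numbers $x,x'$ round differently with probability at most $|x-x'|/\theta$. So the two outputs differ with probability $O(nA\theta)=O(\zeta)$. Lemma 6 completes the planted case.

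In the null case, $a_0$ is uniform on $q^{-1}\mathbb G/\mathbb G$, whatever the values of $z$, $y$, $\lambda$ and $a_1,\dots,a_n$. Thus $(\lambda,a_0,\dots,a_n)$ is independent of $y$, and so is $\mathbf x$. The probability of $y=1$ comes from Lemma 3(a). ∎

We can now prove the main theorem.

**Theorem 8.** *Let $F$ be admissible, and let $n,t,A$ satisfy (4). Suppose that an algorithm learns $\mathcal P_F\big((n+1)(n+3),A^6\big)$ to accuracy $\epsilon=\kappa^2/(40n\ell)$ in time $T\le A^{t/3}$, on examples with $O(\ell)$-bit coordinates. Then $\mathrm{LWE}(n,A^{-2t})$ can be solved in time $T\cdot\mathrm{poly}(n,\ell,\log q)$.*

*Proof.* Run the learner for at most $T$ steps on examples from Algorithm 1. Reject if it outputs no circuit. Otherwise test the circuit on $\lceil3/\epsilon^2\rceil$ new examples, and accept if its empirical error is at most $p_0-\epsilon$.

We use $O(A^{t/3})$ examples in all. The errors in Lemma 7 therefore add up to $O(A^{-t/6})$.

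In the planted case, $\mathbf s\ne0$ with probability $1-2^{-n}$. On examples from $\mathcal D_{\mathbf s}$, Lemma 6 shows that the circuit has risk at most $p_0-2\epsilon$ with probability at least $2/3$. By Hoeffding's inequality, we accept with probability at least
$$\tfrac23-e^{-6}-2^{-n}-O(A^{-t/6}).$$

In the null case the label is independent of the input. Since $p_0\le1/2$, every classifier has risk at least $p_0-O(\theta)$. We accept with probability at most $e^{-6}+O(A^{-t/6})$. The two probabilities differ by more than $1/2$. ∎

**Corollary 9.** *Let $F$ be $F_{\rm mix}$, $F_{\rm PLUME}$, $F_{\rm net}$ or any other admissible link.*

*(a) Under Assumption 4(a), no polynomial time algorithm learns $\mathcal P_F(d,W)$.*

*(b) Under Assumption 4(b), every learner needs time*
$$\exp\big(\Omega(\log^{3/2}W)\big)=\exp\big(\Omega(d^{\delta/2})\big)$$
*on an infinite sequence of instances with $\log W=\Theta(d^{\delta/3})$ and $\epsilon\ge1/d$.*

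*Proof.* (a) Let $A$ be the power of two in $[n,2n)$, and let $t$ be a constant. For large $n$, condition (4) holds. Moreover, $d$, $W$, $1/\epsilon$ and the bit length are all at most $A^6$. A polynomial time learner thus runs in time $A^c$, with $c$ independent of $t$. Choose $t\ge\max(12,3c)$. Theorem 8 then solves $\mathrm{LWE}(n,n^{-4t})$ in polynomial time.

(b) Take $t=\lfloor(n^\delta/2C)^{1/3}\rfloor$ and $A=2^{Ct^2}$. Then $\ell=Ct^3\le n^\delta/2$, so $A^{-2t}\ge2^{-n^\delta}$. By Theorem 8, a learner with time at most $2^{\ell/3}$ for all large $n$ would contradict Assumption 4(b). Finally, $\ell=\Theta(n^\delta)$, $d=\Theta(n^2)$ and $\log_2W=6Ct^2$. ∎

## 6 Statistical Query Lower Bounds at Fixed Accuracy

The accuracy in Theorem 8 tends to zero because the event $j=0$ is rare. We now obtain a bound at a fixed accuracy by placing many copies of the construction of Lemma 3 in the plane.

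A *statistical query* of tolerance $\tau$ is a function $\varphi(\mathbf x,y)\in[-1,1]$, and the answer is any number within $\tau$ of its mean. We use the hidden direction method of Diakonikolas et al. (2017) and the correlation argument of Feldman et al. (2017). As in Daniely (2016) and Diakonikolas and Kane (2022), features of degree $O(\sqrt t)$ suffice to decode most of a distribution that matches $t$ moments.

Let $H_a$ be the orthonormal Hermite polynomials of the standard Gaussian measure. The following facts are classical; see Szegő (1975) for quadrature and the zeros.

**Result 10.**

*(a) The $t$ zeros of $H_t$ carry positive weights that reproduce the Gaussian moments up to degree $2t-1$. Consecutive zeros are at least $\pi/\sqrt{t+1/2}$ apart.*

*(b) (Cramér's inequality.) $|H_a(x)|\le1.09\,e^{x^2/4}$ for all $a$ and $x$.*

*(c) For a standard Gaussian $G$, $\ \mathbb EH_a(\sqrt{1-\theta^2}\,x+\theta G)=(1-\theta^2)^{a/2}H_a(x)$. For standard Gaussians $G,G'$ that are jointly Gaussian with correlation $r$, $\ \mathbb E[H_a(G)H_b(G')]=\mathbb I_{\{a=b\}}r^a$.*

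In this section $t$ is fixed, and implied constants may depend on it. The symbols $\delta$ and $\theta$ denote new small parameters.

**Lemma 11.** *Fix $t\ge2$. There is an integer $1\le k\le3\sqrt t$ such that the following holds for all small $\delta>0$. There are functions $u_1,u_2$ of $v\in\mathbb R^2$, each the sum of a polynomial in $v_1$ and a polynomial in $v_2$, with degree at most $2k$ and coefficients $O(\delta^{-3/2})$. There is also a distribution of $(v,y)$ with $\|v\|=O(1)$ such that*

*(a) $P(y=1)=p_0$, and given $y$, every $t$-polynomial of $v$ has the same mean as under the standard Gaussian;*

*(b) $|P(y=1\mid v)-F(u(v))|\le e^{-\Omega(1/\delta)}$;*

*(c) $\mathbb E(2F(u(v))-1)_+\ge\kappa^2/2$.*

*Proof.* Let $\mathcal N$ be the set of zeros of $H_t$, and let $\mathcal N_0=\mathcal N\cap[-2,2]$. By Result 10(a), $k=|\mathcal N_0|\le3\sqrt t$. By Chebyshev's inequality, $\mathcal N_0$ has quadrature weight at least $3/4$.

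Let $Q(x)=\prod_{\xi\in\mathcal N_0}(x-\xi)^2$. Let $P$ be the polynomial of degree less than $2k$ with $P=0$ and $P'=1$ on $\mathcal N_0$. Define
$$u_i(v)=\delta^{-1}P(v_i)+\delta^{-3/2}\big(Q(v_1)+Q(v_2)\big),\qquad i=1,2 .$$

We attach a distribution $\mu_\xi$ of $(v,y)$ to each node $\xi\in\mathcal N^2$.

- If $\xi\in\mathcal N_0^2$, then $u(\xi+\delta\omega)=\omega+O(\delta^{1/2})$ for $\omega\in S$. Apply Lemma 3 with $p_\omega=F(u(\xi+\delta\omega))$. Draw $\omega\sim\nu$, set $v=\xi+\delta\omega$, and set $y=1$ with probability $p_\omega$.
- Otherwise $u_1(\xi),u_2(\xi)\ge1/\delta$. Set $v=\xi$, and set $y=1$ with probability $p_0$.

Under each $\mu_\xi$, the variable $\mathbb I_{\{y=1\}}-p_0$ is orthogonal to every $t$-polynomial of $v$. Property (b) holds by construction in the first case, and by the plateau property in the second.

Choose weights $m_\xi$ so that $\sum_\xi m_\xi\mu_\xi$ gives each monomial $v_1^av_2^b$, $0\le a,b<t$, its Gaussian mean. This is a square linear system. As $\delta\to0$, its matrix tends to the tensor square of a Vandermonde matrix, which is invertible. The solution therefore tends to the product quadrature weights.

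For small $\delta$ the weights are thus positive. They sum to one, and they give $\mathcal N_0^2$ mass at least $1/2$. The mixture satisfies (a) and (b), and (c) follows from Lemma 3(b). ∎

**Theorem 12.** *Let $F$ be admissible. For every $c\ge1$ and infinitely many $d$, no algorithm that makes at most $d^c$ statistical queries of tolerance $d^{-c}$ learns $\mathcal P_F(d,d)$ to accuracy $\kappa^2/4$.*

*Proof.* Fix $t>(61c)^2$, let $n$ be large, and put $\delta=n^{-1/2}$ and $\theta=2^{-n^{1/4}}$.

For a unit vector $\mathbf s\in\mathbb R^n$, define a distribution $\mathcal Q_{\mathbf s}$ of $(X^1,X^2,y)\in\mathbb R^n\times\mathbb R^n\times\{\pm1\}$ as follows. Draw $(v,y)$ as in Lemma 11, and set
$$\mathbf s^TX^i=\sqrt{1-\theta^2}\,v_i+\theta G_i ,$$
with independent standard Gaussians $G_1,G_2$. The components of $X^1$ and $X^2$ orthogonal to $\mathbf s$ are independent standard Gaussians. Let $\mathcal Q_0$ have standard Gaussian $X^1,X^2$ and an independent label with $P(y=1)=p_0$.

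We first turn $\mathcal Q_{\mathbf s}$ into a member of the model. Replace $X=(X^1,X^2)$ by zero if $\|X\|>2\sqrt n$, which happens with probability $e^{-\Omega(n)}$. Let $\mathbf x$ list the tensor powers of $X^1$ and of $X^2$ of orders $1,\dots,2k$, divided by a factor $O(n^k)$ so that $\|\mathbf x\|\le1$. Its dimension satisfies $n^{2k}\le d\le4n^{2k}$.

The functions $u_i(\mathbf s^TX^1,\mathbf s^TX^2)$ are affine in $\mathbf x$, with weights of norm $O(n^{k+3/4})\le d$. Redraw the label with probability $F(u_1,u_2)$. By Lemma 11(b) and the Lipschitz property, this changes the distribution by $O(\delta^{-3/2}\theta)+e^{-\Omega(\sqrt n)}=n^{-\omega(1)}$. We obtain a member of $\mathcal P_F(d,d)$. By (1) and Lemma 11(c), its Bayes risk is at most $p_0-\kappa^2/2+o(1)$.

Next let $L_{\mathbf s}=d\mathcal Q_{\mathbf s}/d\mathcal Q_0-1$. By Result 10(c) and Lemma 11(a),
$$L_{\mathbf s}=\sum_{a+b\ge t}c_{y,a,b}\,(1-\theta^2)^{(a+b)/2}\,H_a(\mathbf s^TX^1)\,H_b(\mathbf s^TX^2),$$
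where $c_{y,a,b}=\mathbb E[H_a(v_1)H_b(v_2)\mid y]$. These coefficients are uniformly $O(1)$ by Result 10(b). Hence, in $L^2(\mathcal Q_0)$,
$$\|L_{\mathbf s}\|^2=O(\theta^{-4}),\qquad|\langle L_{\mathbf s},L_{\mathbf s'}\rangle|=O(n^{-t/4})\quad\text{if }|\mathbf s^T\mathbf s'|\le n^{-1/4}.$$
By Hoeffding's inequality for random sign vectors, there is a family of $\lfloor e^{\sqrt n/5}\rfloor$ unit vectors whose pairwise inner products are at most $n^{-1/4}$ in absolute value.

Put $\tau=n^{-t/10}$, which is less than $d^{-c}$ by the choice of $t$. Suppose that a query $\varphi$, viewed as a function of $(X,y)$, has $|\langle\varphi,L_{\mathbf s}\rangle|>\tau/2$ for $m$ members of the family. Adding these with suitable signs and applying the Cauchy–Schwarz inequality gives
$$m^2\tau^2=O\big(m\theta^{-4}+m^2n^{-t/4}\big).$$
Therefore $m=O(\theta^{-4}\tau^{-2})=e^{O(n^{1/4})}$.

Fix the random bits of the algorithm, and answer every query by its mean under $\mathcal Q_0$. Count the error indicator of its output as one more query. For all but an $o(1)$ fraction of the family, all these answers are within $\tau$ of the true means. Under $\mathcal Q_0$, every classifier has risk at least $p_0$. So for those $\mathbf s$ the answers are valid, and the output has risk at least
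$$p_0-\tau>\mathcal R^*+\kappa^2/4 .$$
Averaging over the random bits gives an $\mathbf s$ on which the algorithm succeeds with probability $o(1)$. ∎

**Remark 13.** For the three-node network, the same proof rules out weak learning with almost clean labels. Given $\eta\in(0,1/4)$, take $\gamma$ so large that the four limits of $F_{\rm net}$ are within $\eta$ of $\{0,1\}$. Choose $\kappa$ and $\alpha_0$ so that the values in (2) are within $2\eta$ of $\{0,1\}$. In Lemma 11, replace $[-2,2]$ by $[-\eta^{-1/2},\eta^{-1/2}]$. Then $k=O(\sqrt{t/\eta})$, and the nodes outside $\mathcal N_0^2$ have mass at most $2\eta+o(1)$. The Bayes risk is at most $4\eta$. Taking $t$ large in terms of $c$ and $\eta$, no algorithm as in Theorem 12 achieves risk below $1/2-d^{-c}$.

## 7 Conclusions

We have shown that, under LWE, a correctly specified mixture of two logistic experts cannot be learned in polynomial time, and neither can PLUME with three experts. The sample complexity of these models is polynomial, so the obstacle is computational. It cannot be removed by a better initialization of EM, by extra experts, or by a different class of output classifiers. A guarantee that is polynomial in the size of the weights must restrict the input distribution or make some further assumption on the model.

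Some cases are not settled here. Our argument needs a plateau on which the posterior is strictly between zero and one, together with a corner. It does not cover PLUME with exactly two experts, a mixture of two logistic regressions with equal weights, or the noiseless intersection of two halfspaces. At fixed accuracy, our lower bound is for statistical query algorithms only.

## References

- Alman, J., Patel, S., and Servedio, R. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- Blum, A. and Rivest, R. Training a 3-node neural network is NP-complete. *NIPS*, 1988.
- Brakerski, Z., Langlois, A., Peikert, C., Regev, O., and Stehlé, D. Classical hardness of learning with errors. *STOC*, 2013.
- Bun, M. and Juvekar, M. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.
- Candocia, A., Varma, A., and Davenport, M. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.
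- Daniely, A. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- Diakonikolas, I. and Kane, D. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.
- Diakonikolas, I., Kane, D., Manurangsi, P., and Ren, L. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.
- Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.
- Gupte, A., Vafa, N., and Vaikuntanathan, V. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*, 2022.
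- Jacobs, R., Jordan, M., Nowlan, S., and Hinton, G. Adaptive mixtures of local experts. *Neural Computation*, 1991.
- Khot, S. and Saket, R. On the hardness of learning intersections of two halfspaces. *JCSS*, 2011.
- Klivans, A. and Servedio, R. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
- Klivans, A. and Sherstov, A. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
- Lu, S. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.
- Makkuva, A., Oh, S., Kannan, S., and Viswanath, P. Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. *ICML*, 2019.
- Megiddo, N. On the complexity of polyhedral separability. *Discrete & Computational Geometry*, 1988.
- Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.
- Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
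- Shah, K., Sastry, P. S., and Manwani, N. PLUME: Polyhedral learning using mixture of experts. arXiv preprint, 2019.
- Shalev-Shwartz, S., Shamir, O., and Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Computing*, 2011.
- Sherstov, A. The intersection of two halfspaces has high threshold degree. *SIAM J. Computing*, 2013.
- Song, M. J., Zadik, I., and Bruna, J. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- Szegő, G. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
- Tiegel, S. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.
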